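\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Regret Analysis of Pareto Contextual Zooming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Tur\u{g}ay, \"{O}ner and
Tekin that Pareto Contextual Zooming (PCZ) has Pareto regret
$\tilde O(T^{(1+d_p)/(2+d_p)})$, where $d_p$ is the Pareto zooming dimension.
We show that the radii of the selected balls, raised to the power $2+d_p$, have
a polylogarithmic sum. The theorem then follows from H\"older's inequality.
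There is no charging of regret from parent balls to children, no cutoff radius
to tune and no geometric series to sum. The algorithm and the assumptions are
unchanged, and the finite-time bound is smaller than the original one.
\end{abstract}

\section{INTRODUCTION}

Contextual bandits model repeated decisions made with side information. In
recommendation, diagnosis and communication, such decisions are often judged by
several criteria at once. The reward is then a vector, and the learner tries to
stay close to a Pareto front that moves with the context. Tur\u{g}ay, \"{O}ner
and Tekin \cite{tot} formulated this problem for expected rewards that are
Lipschitz in the context-arm pair. Their main result \cite[Theorem~1]{tot} is
that, for every $p>0$, their algorithm PCZ satisfies
\begin{equation}\label{eq:original}
\Reg(T)\le(28+112\,pL)\,T^{\frac{1+d_p}{2+d_p}},
\qquad L:=\log\bigl(2\sqrt2\,d_rT^{3/2}e/\delta\bigr),
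\end{equation}
with probability at least $1-\delta$. Here $d_r$ is the number of objectives and
$d_p$ is the Pareto zooming dimension with multiplier $p$.

Their proof follows Slivkins' analysis of contextual zooming \cite{slivkins}.
After establishing a confidence event, it estimates the index of a ball in three
separate lemmas. It then totals the regret ball by ball, charging some rounds of
a parent to its children. Finally, it treats the balls below and above a cutoff
radius separately, sums a geometric series over the latter, and tunes the cutoff.

We replace this accounting by one inequality. Let $q=2+d_p$, and let $\rho_t$ be
the radius of the ball selected in round $t$. A radius $r$ is used in at most
$pL(2/r)^q$ rounds, so every radius contributes at most the same amount to
$\sum_t\rho_t^q$. At most $L$ radii occur, and therefore
\[
\sum_{t=1}^T\rho_t^{\,q}\le 2^q\,pL^2 .
\]
The regret in round $t$ is at most $14\rho_t$, so H\"older's inequality gives
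$\Reg(T)\le28(pL^2)^{1/q}T^{1-1/q}$, which implies \eqref{eq:original}. Leaving
each round with the ball that was selected costs a factor exponential in the
dimension, but the $q$th root turns it into a constant. This is why charging is
unnecessary. We also write the index as an estimate plus a width, which reduces
the three index lemmas to the single statement that the gap is at most twice the
width. The only outside tools are the inequalities of Markov and H\"older.

Section 2 discusses earlier analyses. Sections 3 and 4 recall the problem and the
algorithm. Section 5 contains the whole proof, and Section 6 concludes. The
appendix, which the proof does not use, recovers the bound of \cite{tot} in terms
of zooming numbers.

\section{RELATED WORK}

We consider three groups of papers: analyses of zooming, arguments based on sums
of powers, and work on Pareto regret. Table \ref{tab:related} compares our proof
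with the two closest ones.

\begin{table}[t]
\caption{Comparison with Earlier Proofs}\label{tab:related}
\centering\small
\begin{tabular}{llll}
\toprule
 & Slivkins \cite{slivkins} & Tur\u{g}ay et al.\ \cite{tot} & This paper\\
\midrule
Rewards & Scalar, bounded & Vector, sub-Gaussian & Vector, sub-Gaussian\\
Concentration & Azuma--Hoeffding & Self-normalized, sandwich & Chernoff\\
Index estimates & Case by case & Case by case & One width bound\\
Charging to children & Yes & Yes & No\\
Cutoff radius & Yes & Yes & No\\
Final step & Geometric series, tuning & Geometric series, tuning & H\"older\\
\bottomrule
\end{tabular}
\end{table}

Zooming was introduced by Kleinberg, Slivkins and Upfal \cite{ksu} and extended
to contexts in \cite{slivkins}. We keep three ideas from \cite{slivkins}: a union
bound over sample counts, the comparison of a ball with its parent, and the
observation that the centers of the balls of one radius form a packing of
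near-optimal pairs. The passage from an undominated index to a small Pareto gap
is from \cite{tot}. Later work obtains zooming bounds for other algorithms in
reinforcement learning \cite{cao,sinclair}, again by way of a cutoff radius.

Bounding the gap by twice a confidence width, bounding the sum of the squared
widths, and applying Cauchy--Schwarz is the standard pattern for linear bandits
\cite{dani,abbasi}, and it is the model for our proof. Wang et al.\ \cite{wang}
use it for the sampling error of partition-based Lipschitz bandit algorithms.
Closest to our last step, Ozaki and Liu \cite{ozaki} bound the sum of the $d$th
powers of the gaps of the noiseless Piyavskii--Shubert algorithm on $[0,1]^d$ by
comparing volumes, and then apply H\"older's inequality. Their bounds involve the
ambient dimension, and their noisy analysis chooses a balancing scale. Our
contribution is to carry out this pattern for a zooming algorithm, with exponent
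two plus the zooming dimension.

Pareto regret goes back to Drugan and Now\'e \cite{drugan}. It never exceeds the
regret in any one objective, so it can be made small by an algorithm that ignores
the other objectives. See \cite{guan} for sharper results in this direction with
finitely many arms. This observation does not prove \eqref{eq:original}, since
PCZ spreads its choices over the estimated front and does not optimize a fixed
objective.

\section{PROBLEM DESCRIPTION}

The model is that of \cite{tot}. Let $\mathcal X$ be the set of contexts,
$\mathcal Y$ the set of arms, and $D$ a known metric on
$\mathcal P:=\mathcal X\times\mathcal Y$. Each pair $z\in\mathcal P$ has an
unknown expected reward $\mu(z)\in\mathbb R^{d_r}$. In round $t\le T$ the learner
sees $x_t$, picks $y_t$ and receives $\mu(z_t)+\kappa_t$, where $z_t:=(x_t,y_t)$.
Let $\mathcal F_t$ be the history up to and including the learner's choices in
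round $t$, but excluding $\kappa_t$. Each coordinate of the noise satisfies
\begin{equation}\label{eq:noise}
\E\bigl[e^{\lambda\kappa_t^i}\mid\mathcal F_t\bigr]\le e^{\lambda^2/2}
\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
As usual, the learner's private randomization affects the noise only through the
arms played, so it may be included in $\mathcal F_t$.

\begin{assumption}\label{as:lip}
$|\mu^i(z)-\mu^i(z')|\le D(z,z')\le1$ for every objective $i$ and all
$z,z'\in\mathcal P$.
\end{assumption}

\begin{defn}[Pareto optimality]
Write $v\preceq v'$ if $v^i\le v'^{\,i}$ for all $i$. If also $v\ne v'$, write
$v\prec v'$ and say that $v'$ dominates $v$. The Pareto front $\mathcal O(x)$
consists of the arms $y$ for which no $\mu(x,y')$ dominates $\mu(x,y)$.
\end{defn}

\begin{defn}[Gap and regret]
With $\one=(1,\dots,1)$, the Pareto suboptimality gap is
\[
\Delta(x,y):=\inf\{\epsilon\ge0:\ \mu(x,y)+\epsilon\one\not\prec\mu(x,y')
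\text{ for all }y'\in\mathcal O(x)\},
\]
and the Pareto regret is $\Reg(T):=\sum_{t=1}^T\Delta(z_t)$.
\end{defn}

Thus $\Delta$ is the uniform increase needed to bring an arm onto the
front.\footnote{The displayed formula in \cite{tot} also asks that the shifted
vector dominate no member of the front. This condition is preserved when
$\epsilon$ decreases, so that formula gives the same value whenever it is
finite.} Assumption \ref{as:lip} gives $\Delta\le1$.

\begin{defn}[Pareto zooming dimension]
Let $N_r$ be the largest size of a subset of $\{z:\Delta(z)\le12r\}$ whose
distinct points are at distance at least $r$. For $p>0$, let
$d_p:=\inf\{d>0: N_r\le pr^{-d}\text{ for all }r\in(0,1)\}$.
\end{defn}

If $d_p=\infty$, the exponent in \eqref{eq:original} is read as $1$, and
\eqref{eq:original} follows from $\Delta\le1$. We therefore fix $p$ with
$d_p<\infty$. Passing to the infimum gives $N_r\le pr^{-d_p}$ for $r\in(0,1)$.
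Since $N_r\ge1$ for $r\ge1/12$, letting $r\uparrow1$ shows that $p\ge1$.

\section{THE LEARNING ALGORITHM}

PCZ \cite{tot} is stated as Algorithm \ref{alg:pcz}. It maintains a growing
collection of active closed balls in $(\mathcal P,D)$. A ball $B$ has a center
$z_B$, a radius $r(B)$, a count $n_B$ of the rounds in which it was selected, and
the average $\hat\mu_B$ of the rewards in those rounds. Its sample uncertainty is
\[
u_B:=\sqrt{2A/n_B},\qquad
A:=1+2\log\bigl(2\sqrt2\,d_rT^{3/2}/\delta\bigr)=2L-1 .
\]
A new ball has $n_B=0$, $\hat\mu_B=0$ and $u_B=\infty$. The \emph{domain} of $B$
is what remains of $B$ after all active balls of smaller radius are removed. A
ball is \emph{relevant} in round $t$ if its domain meets
$\{x_t\}\times\mathcal Y$. The \emph{index} of $B$ is the vector $g_B$ given by
\begin{equation}\label{eq:index}
g_B^i:=\min_{C\text{ active}}\bigl\{\hat\mu_C^i+w(B,C)\bigr\},\qquad
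w(B,C):=r(B)+D(z_B,z_C)+r(C)+u_C .
\end{equation}
This is the index of \cite{tot}, with all its uncertainty terms collected in the
\emph{width} $w$.

\begin{algorithm}[ht]
\caption{Pareto Contextual Zooming \cite{tot}}\label{alg:pcz}
\begin{algorithmic}[1]
\STATE Given $T$ and $\delta\in(0,1]$, activate one ball of radius $1$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. Let $\mathcal A_t$ be the set of relevant balls whose index
is not dominated by the index of any relevant ball.
\STATE Draw $y_t$ uniformly among the arms $y$ with $(x_t,y)$ in the domain of a
ball of $\mathcal A_t$.
\STATE Draw $B_t$ uniformly among the balls of $\mathcal A_t$ whose domain
contains $z_t$.
\STATE If $u_{B_t}\le r(B_t)$, activate a ball with center $z_t$ and radius
$r(B_t)/2$. Its \emph{parent} is $B_t$.
\STATE Receive the reward and update $n_{B_t}$ and $\hat\mu_{B_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

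Lines 5 and 6 do not use the current reward, so we list them before it is
received. The first ball is all of $\mathcal P$. Hence every pair lies in some
domain, namely that of a smallest active ball containing it.

\section{REGRET ANALYSIS}

In this section we bound the Pareto regret, first with high probability and then
in expectation. Put $q:=2+d_p$ and $\rho_t:=r(B_t)$. Within a round, all
quantities kept by PCZ have their values from the start of that round. Let
$\mathcal E$ be the event that
\begin{equation}\label{eq:clean}
|\hat\mu^i_C-\mu^i(z_C)|\le r(C)+u_C
\end{equation}
in every round $t\le T$, for every active ball $C$ and every objective $i$. It
contains the event called $\mathrm{UC}^c$ in \cite{tot}.

\begin{lemma}\label{lem:clean}
$\Pr(\mathcal E)\ge1-\delta$.
\end{lemma}

\begin{proof}
Number the balls in order of activation; at most $T$ are active at the start of
round $T$. Fix $i$ and $k,n\in\{1,\dots,T\}$. Let $I_t$ indicate that round $t$ is
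one of the first $n$ selections of the $k$th ball, and put
$S:=\sum_{t\le T}I_t\kappa^i_t$. Since $I_t$ is $\mathcal F_t$-measurable and
$\sum_tI_t\le n$, successive conditioning with \eqref{eq:noise} gives
\[
\E\,e^{\lambda S-\lambda^2n/2}
\le\E\prod_{t=1}^Te^{I_t(\lambda\kappa_t^i-\lambda^2/2)}\le1 .
\]
Markov's inequality with $\lambda=\pm\sqrt{2A/n}$ yields
$\Pr(|S|/n>\sqrt{2A/n})\le2e^{-A}$. The sum over $(i,k,n)$ is
$2d_rT^2e^{-A}=\delta^2/(4ed_rT)\le\delta$. Outside these events, the average
noise in any ball $C$ with $n_C\ge1$ is at most $u_C$ in absolute value. Each
sample of $C$ is taken at a point of $C$, where $\mu^i$ is within $r(C)$ of
$\mu^i(z_C)$. This gives \eqref{eq:clean}, which is trivial when $n_C=0$.
\end{proof}

The rest of the argument is deterministic. We first bound the gap by twice the
width.

\begin{lemma}\label{lem:width}
On $\mathcal E$, we have $\Delta(z_t)\le2w(B_t,C)$ for every round $t$ and every
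active ball $C$. In particular, $\Delta(z_t)\le14\rho_t$ in every round, and
$\Delta(z_t)\le6\rho_t$ in a round that activates a ball.
\end{lemma}

\begin{proof}
For active $B,C$ and $z\in B$, Assumption \ref{as:lip} and \eqref{eq:clean} give
$|\hat\mu^i_C-\mu^i(z)|\le w(B,C)$. So by \eqref{eq:index},
\[
\mu(z)\preceq g_B\preceq\mu(z)+2w(B,C)\one .
\]
Suppose that $\Delta(z_t)>2w(B_t,C)$. Then some $\mu(x_t,y)$ dominates
$\mu(z_t)+2w(B_t,C)\one$. A ball $B$ whose domain contains $(x_t,y)$ is relevant,
and
\[
g_{B_t}\preceq\mu(z_t)+2w(B_t,C)\one\prec\mu(x_t,y)\preceq g_B .
\]
This contradicts $B_t\in\mathcal A_t$ and proves the first claim.

If round $t$ activates a ball, then $w(B_t,B_t)\le3\rho_t$. If $B_t$ has a parent
$C$, then $r(C)$, $D(z_{B_t},z_C)$ and the nonincreasing quantity $u_C$ are each
at most $2\rho_t$, so $w(B_t,C)\le7\rho_t$. If $B_t$ has no parent, then
$\Delta(z_t)\le1=\rho_t$.
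\end{proof}

Next, we bound the sum of the $q$th powers of the selected radii.

\begin{lemma}\label{lem:power}
On $\mathcal E$, we have $\sum_{t=1}^T\rho_t^{\,q}\le2^qpL^2$.
\end{lemma}

\begin{proof}
Let $M_r$ be the number of balls of radius $r$ at the end of round $T$. For
$r<1$, the center of such a ball has gap at most $6\cdot2r$ by Lemma
\ref{lem:width}. It was taken from the domain of a larger ball, so it lies
outside all earlier balls of radius $r$. Hence $M_r\le N_r\le pr^{-d_p}$. Also
$M_1=1\le p$.

A round with $\rho_t=r$ either activates a ball of radius $r/2$ or has
$n_{B_t}<2A/r^2$. The latter happens at most $2A/r^2+1\le(4L-1)/r^2$ times per
ball. Since $M_r$ and $M_{r/2}$ are both at most $p(2/r)^{d_p}$,
\begin{equation}\label{eq:count}
\#\{t:\rho_t=r\}\le\frac{4L-1}{r^2}\,M_r+M_{r/2}
\le\frac{4L}{r^2}\,p\Bigl(\frac2r\Bigr)^{d_p}=pL\Bigl(\frac2r\Bigr)^{q}.
\end{equation}
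Thus each radius contributes at most $2^qpL$ to the sum.

Activating a ball of radius $r$ requires $2A/T\le(2r)^2$, so $r^2\ge1/T$ because
$A\ge2$. All radii are powers of $1/2$, so at most $1+\log_4T\le L$ of them occur.
\end{proof}

We can now prove the high probability bound.

\begin{theorem}\label{thm:main}
On $\mathcal E$, and hence with probability at least $1-\delta$, PCZ satisfies
\[
\Reg(T)\le28\,(pL^2)^{\frac1{2+d_p}}\,T^{\frac{1+d_p}{2+d_p}}
\le28\sqrt p\,L\,T^{\frac{1+d_p}{2+d_p}}
\]
for every $p$ with $d_p<\infty$. In particular, \eqref{eq:original} holds on
$\mathcal E$ for every $p>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:width}, H\"older's inequality and Lemma \ref{lem:power},
\[
\Reg(T)\le14\sum_{t=1}^T\rho_t
\le14\,T^{1-1/q}\Bigl(\sum_{t=1}^T\rho_t^{\,q}\Bigr)^{1/q}
\le28\,(pL^2)^{1/q}\,T^{1-1/q}.
\]
Since $p,L\ge1$ and $q\ge2$, we have $(pL^2)^{1/q}\le\sqrt p\,L\le pL$. The case
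$d_p=\infty$ of \eqref{eq:original} was settled in Section 3.
\end{proof}

The expected regret bound \cite[Corollary~1]{tot} follows with the same
improvement.

\begin{corollary}
Let $C_{\max}:=\sup_z\Delta(z)$. If $\delta=1/T$ and $d_p<\infty$, then
\[
\E[\Reg(T)]\le28\sqrt p\,\log\bigl(2\sqrt2\,d_rT^{5/2}e\bigr)\,
T^{\frac{1+d_p}{2+d_p}}+C_{\max}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} on $\mathcal E$. The complement has probability at
most $1/T$, and there $\Reg(T)\le C_{\max}T$.
\end{proof}

\section{CONCLUSION}

In this paper we derived the regret bound for PCZ from a width bound, a sum of
powers and H\"older's inequality. The argument needs no doubling assumption on
the metric. It also applies to any rule for choosing a ball in $\mathcal A_t$ and
an arm in its domain, so the uniform draws that PCZ uses for fairness can be
replaced without affecting the guarantee.

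\begin{thebibliography}{99}\small

\bibitem{tot} E.~Tur\u{g}ay, D.~\"{O}ner, and C.~Tekin, ``Multi-objective
contextual bandit problem with similarity information,'' in \emph{Proc.\ AISTATS},
2018. arXiv:1803.04015.

\bibitem{slivkins} A.~Slivkins, ``Contextual bandits with similarity
information,'' \emph{Journal of Machine Learning Research}, vol.~15,
pp.~2533--2568, 2014.

\bibitem{ksu} R.~Kleinberg, A.~Slivkins, and E.~Upfal, ``Multi-armed bandits in
metric spaces,'' in \emph{Proc.\ STOC}, 2008.

\bibitem{cao} T.~Cao and A.~Krishnamurthy, ``Provably adaptive reinforcement
learning in metric spaces,'' in \emph{Proc.\ NeurIPS}, 2020. Corrected version:
arXiv:2006.10875.

\bibitem{sinclair} S.~R. Sinclair, S.~Banerjee, and C.~L. Yu, ``Adaptive
discretization in online reinforcement learning,'' arXiv:2110.15843, 2021.

\bibitem{dani} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear
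optimization under bandit feedback,'' in \emph{Proc.\ COLT}, 2008.

\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved
algorithms for linear stochastic bandits,'' in \emph{Proc.\ NIPS}, 2011.

\bibitem{wang} T.~Wang, W.~Ye, D.~Geng, and C.~Rudin, ``Towards practical
Lipschitz bandits,'' arXiv:1901.09277, 2019.

\bibitem{ozaki} Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the
Piyavskii--Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.

\bibitem{drugan} M.~M. Drugan and A.~Now\'e, ``Designing multi-objective
multi-armed bandits algorithms: A study,'' in \emph{Proc.\ IJCNN}, 2013.

\bibitem{guan} C.~Guan and M.~Xu, ``Are stochastic multi-objective bandits harder
than single-objective bandits?'' arXiv:2604.07096, 2026.

\end{thebibliography}

\section*{APPENDIX - THE BOUND IN TERMS OF ZOOMING NUMBERS}

Our proof bypasses the intermediate bound \cite[Lemma~5]{tot}, but that bound can
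be recovered with the same constants. Work on $\mathcal E$ and fix $r_0\in(0,1]$.
By Lemma \ref{lem:width}, the rounds with $\rho_t<2r_0$ cost at most $28r_0T$. For
the other rounds we use the first inequality in \eqref{eq:count} and
$M_r\le N_r$, neither of which needs $d_p<\infty$. Summing over powers of $1/2$,
\[
\Reg(T)\le28r_0T+14\sum_{2r_0\le r\le1}\Bigl(\frac{4L-1}{r}M_r+rM_{r/2}\Bigr)
\le28r_0T+56L\sum_{r_0\le r\le1}\frac{N_r}{r},
\]
where the last step uses $rM_{r/2}\le M_{r/2}/(r/2)$.

The choice $r_0=T^{-1/q}$ made in \cite{tot} gives \eqref{eq:original}. When
$T\ge pL$, the better choice $r_0=(pL/T)^{1/q}$ gives
$O((pL)^{1/q}T^{1-1/q})$. So Theorem \ref{thm:main} improves on the published
bound, while a retuned cutoff argument would save a further factor of order
$L^{1/q}$.

\end{document}
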